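\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\reach}{reach}

\title{A Short Proof of the Spectral-Capacitary Bounds for
Homological Recovery from Reflected Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

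\begin{document}
\maketitle

\begin{abstract}
Guillaume identified the time needed to recover the homology of a domain
from one reflected Brownian path as $s_0+\kappa_d(\eps)^{-1}\log m$, up to
constants. Here $s_0$ is a burn-in time, $\kappa_d(\eps)$ is the capacity
scale of an $\eps$-ball, and $m$ is the number of balls to be inspected.
We give a short proof of both the upper bound and the minimax lower bound.
The uniform small-hole eigenvalue estimate behind the upper bound follows
from one integration along rays. The lower bound follows from Matthews'
random-ordering argument, stopped at the observation horizon and applied to
explicit potentials that are constant on all the hidden obstacles. The proof
needs no condenser comparison, eigenfunction estimate, decorrelation
inequality or time change, and the constants in the lower bound depend only
on the dimension.
\end{abstract}

\section{Introduction}

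\subsection{Recovering homology from one path}

A Brownian particle is confined by reflection to an unknown compact domain
$M\subset\R^d$, $d\ge2$. We see its path $(X_t)_{0\le t\le T}$ and wish to
name the homology of $M$. A natural estimator is the homology of the closed
$r$-neighbourhood $\Gamma_T^r$ of the trace $\Gamma_T=X([0,T])$. How large
must $T$ be for this to work, and can another estimator work sooner?

The answer given by Guillaume \cite{G} is
\begin{equation}\label{eq:rate}
T^*\asymp s_0+\kappa_d(\eps)^{-1}\log m,\qquad
\kappa_d(\eps)=\begin{cases}1/\log(1/\eps),&d=2,\\
\eps^{d-2},&d\ge3.\end{cases}
\end{equation}
This formula stands for two statements. The upper bound
\cite[Theorem 6.3]{G} says that this much time suffices in any admissible
domain, with $m$ its $\eps$-covering number. The lower bound
\cite[Section 7]{G} exhibits domains with $m$ optional obstacles of size
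$\eps$ on which no estimator is reliable before a time of order
$\lambda_1(M)^{-1}+\kappa_d(\eps)^{-1}\log m$, where $\lambda_1(M)$ is the
Neumann spectral gap. We prove both statements, using no result of \cite{G}.

\subsection{Why flat potentials suffice}

Most of the difficulty lies in the factor $\log m$ of the lower bound. One
must show that the path is slow to visit $m$ small balls, although it is
deflected by obstacles inside some of them and may wander through a thin neck.

Suppose that for each ball we have a function which is large on that ball,
small on the others, and has Laplacian at most $C\kappa_d(\eps)$. If it is
constant near each obstacle and vanishes near the outer boundary, reflection
contributes nothing to It\^o's formula. The function then yields a
supermartingale whichever obstacles are present and whatever the rest of the
domain looks like, and optional stopping in a random order produces $\log m$.
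To build it, we put a unit charge in the chosen ball and a weak charge in
every ball. Each ball then sits under a local peak of the potential, and we
cut the peaks off.

\subsection{Main results}

\textbf{1. Uniform small-hole eigenvalues.} The principal eigenvalue of the
process killed on an intrinsic $\eps$-ball is of order $\kappa_d(\eps)$,
uniformly in the centre (Theorem \ref{thm:hole}). This is
\cite[Theorem 5.3]{G}. Lemma \ref{lem:ray} takes the place of the passage
through Neumann capacity and local condensers in
\cite[Section 5 and Appendix A]{G}, and treats interior and boundary
centres alike.

\medskip\noindent
\textbf{2. The upper bound.} With probability at least $1-\delta$, any $m$
given intrinsic $\eps$-balls are visited by time
$s_0+C\kappa_d(\eps)^{-1}\log(Cm/\delta)$ (Theorem \ref{thm:visit}). For a
net this gives recovery in every degree, for all radii
$4\eps\le r\le\frac12\reach(M)$ (Theorem \ref{thm:upper}).

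\medskip\noindent
\textbf{3. The lower bound.} In each degree $1\le q\le d-1$, and for each
$1\le m\le c\eps^{-d}$, there are dumbbells with arbitrarily thin necks and
$m$ optional obstacles for which the minimax error is at least $1/4$ whenever
\[
T\le c\bigl(\lambda_1(M)^{-1}+\kappa_d(\eps)^{-1}(1+\log m)\bigr),
\qquad c=c(d)>0
\]
(Theorem \ref{thm:lower} and Corollary \ref{cor:cover}). This contains
Propositions 7.3, 7.4 and 7.6, Corollary 7.7 and Theorem 7.8 of \cite{G}.
The proofs there use approximate additivity of capacity, pairwise
decorrelation, a second-moment argument, pointwise bounds for killed
eigenfunctions, thin-neck asymptotics and a time-changed process on one
chamber. None of these is needed here.

\subsection{Related work}

The problem, the rate and the use of optional obstacles in a dumbbell are due
to Guillaume \cite{G}. We also keep the reduction in \cite{G} of the upper
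bound to killed eigenvalues (Sections \ref{sec:hit} and \ref{sec:upper}),
which is already short. Estimation of a set from a reflected Brownian path
was studied earlier by Cholaquidis, Fraiman, Lugosi and Pateiro-L\'opez
\cite{CFLP}. For independent samples, a coupon-collector lower bound for
homology inference is due to Balakrishnan, Rinaldo, Singh and Wasserman
\cite{BRSW}.

Our tools are classical. The retraction in Lemma \ref{lem:retract} is that
of Niyogi, Smale and Weinberger \cite{NSW}, extended to sets of positive
reach by Attali et al.\ \cite[Theorem 3]{A}. Lemma \ref{lem:ray} is a
truncated form of the Riesz-potential estimate on convex sets
\cite[Lemma 7.16]{GT}. Lemma \ref{lem:flip} pairs neighbouring vertices of a
hypercube, as in Assouad's method \cite[Chapter 2]{T}. Extension across
small holes is a standard device for perforated domains \cite{CS}. The
random ordering in Lemma \ref{lem:matthews} is the cover-time method of
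Matthews \cite{M}. What we add is the combination of a finite-horizon form
of that method with the flat potentials of Lemma \ref{lem:flat}. Sharp
constants for cover times, as in \cite{DPRZ}, are not our concern.

\subsection{Organization}

Section \ref{sec:setting} lists the hypotheses. Sections
\ref{sec:det}--\ref{sec:hole} supply the geometric, probabilistic and
analytic steps of the upper bound, and Section \ref{sec:upper} combines
them. Section \ref{sec:lower} proves the lower bound and depends only on
Section \ref{sec:setting}.

\section{Setting and notation}\label{sec:setting}

Let $M$ be the closure of a bounded connected open subset of $\R^d$, with
normalized Lebesgue measure $\mu$ and path metric $d_M$. Open intrinsic and
Euclidean balls are written $B_M(x,\eps)$ and $B(x,\eps)$, and $N_\eps(M)$ is
the least number of intrinsic $\eps$-balls that cover $M$. The closed
Euclidean $r$-neighbourhood of $S$ is $S^r$. Homology has coefficients in a
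field, and Sobolev spaces are taken on interiors. We use the following part
of the admissibility hypotheses of \cite{G}.

\begin{assumption}[Geometry]
We have $\reach(M)>0$, and each point has a neighbourhood in $M$ that is
bi-Lipschitz equivalent to a ball or a half-ball of $\R^d$.
\end{assumption}

\begin{assumption}[Reflected motion]
Reflected Brownian motion $X$, the diffusion associated with the form
$\cE(f,f)=\frac12\int_M|\nabla f|^2d\mu$ on $H^1(M)$, exists and has a
spectral gap $\lambda_1(M)>0$. For some $s_0>0$ and $a_{hk}\ge1$, its
transition density with respect to $\mu$ satisfies $p_{s_0}\le a_{hk}$.
\end{assumption}

The charts imply that $d_M$ induces the Euclidean topology and that
$N_\eps(M)\asymp\eps^{-d}$. The domains of Section \ref{sec:lower} are
Lipschitz and have positive reach, so they satisfy all the hypotheses of
\cite{G}.

For $A\subset M$ let $\tau_A=\inf\{t\ge0:X_t\in A\}$ and
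\[
\lambda_A=\inf\bigl\{\cE(f,f): f\in H^1(M),\ \|f\|_{L^2(\mu)}=1,\
f=0\text{ quasi-everywhere on }A\bigr\}.
\]

\textbf{A cut-off Newtonian potential.} Fix a smooth $\phi:\R\to[0,1]$ equal
to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and put
\[
G(r)=\int_r^\infty s^{1-d}\phi(s)\,ds,\qquad K=\|\phi'\|_\infty .
\]
Then $G$ is nonincreasing, $G=0$ on $[2,\infty)$, and $|G'(r)|\le r^{1-d}$
with equality for $r\le1$. For fixed $a,b>0$, as $\eps\to0$,
\begin{equation}\label{eq:G}
G(b\eps)\asymp\kappa_d(\eps)^{-1},\qquad
\frac{G(a\eps^{1/4})}{G(b\eps)}\longrightarrow
\begin{cases}1/4,&d=2,\\0,&d\ge3.\end{cases}
\end{equation}
In the sense of distributions on $\R^d$,
\begin{equation}\label{eq:lap}
\Delta\, G(|x|)=-|\mathbb S^{d-1}|\,\delta_0-|x|^{1-d}\phi'(|x|)\le K.
\end{equation}

\textbf{Constants.} The positive constants $c,C,\eps_0$ may depend on $M$ in
Sections \ref{sec:hole} and \ref{sec:upper}. In Section \ref{sec:lower} they
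depend only on $d$.

\section{Deterministic reconstruction}\label{sec:det}

We use two facts of Federer \cite[Theorem 4.8]{F}. The nearest-point
projection onto $M$ is continuous at distances less than $\reach(M)$. If
such a point $p+t\nu$, with $t>0$ and $|\nu|=1$, projects to $p$, then
\begin{equation}\label{eq:fed}
\langle a-p,\nu\rangle\le\frac{|a-p|^2}{2\reach(M)}\qquad(a\in M).
\end{equation}

\begin{lemma}[Retraction of a dense offset]\label{lem:retract}
Let $S\subset M$ be compact and $0<r\le\frac12\reach(M)$. If
$M\subset S^{r/2}$, then $S^r$ deformation retracts onto $M$.
\end{lemma}

\begin{proof}
Let $x=p+t\nu\in S^r\setminus M$ project to $p$, so that $0<t\le r$. It
suffices to show that $p+s\nu\in S^r$ for $0\le s\le t$, since the
straight-line homotopy to the projection then stays in $S^r$. For $s\le r/2$
this follows from $p\in S^{r/2}$. For larger $s$, choose $a\in S$ with
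$|x-a|\le r$ and put $h=\langle a-p,\nu\rangle$. If $h>0$, then
\eqref{eq:fed} gives
\[
r^2\ge|a-p|^2-2th\ge4rh-2rh .
\]
So $h\le r/2$ in every case. Since $|p+s\nu-a|$ increases for $s\ge h$, it
is at most $|x-a|\le r$ for $r/2\le s\le t$.
\end{proof}

\section{The spectral hitting estimate}\label{sec:hit}

\begin{lemma}[Missing one of several targets]\label{lem:hit}
For compact $A_1,\dots,A_m\subset M$, $z\in M$ and $T\ge s_0$,
\[
\PP_z\bigl(\max_i\tau_{A_i}>T\bigr)\le
a_{hk}\sum_{i=1}^m e^{-\lambda_{A_i}(T-s_0)}.
\]
\end{lemma}

\begin{proof}
The semigroup $P_t^A$ of $X$ killed on a compact set $A$ is associated with
the restriction of $\cE$ to functions vanishing quasi-everywhere on $A$
\cite[Section 4.4]{FOT}. By the spectral theorem,
$\PP_\mu(\tau_A>t)=\langle1,P^A_t1\rangle\le e^{-\lambda_At}$. The law of
$X_{s_0}$ is at most $a_{hk}\mu$. Apply the Markov property at $s_0$ and sum
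over the targets.
\end{proof}

\section{Small-hole eigenvalues by integration along rays}\label{sec:hole}

\begin{lemma}[Ray estimate]\label{lem:ray}
Let $V\subset\overline B(0,1)$ be convex with nonempty interior, and let
$0\in V$. For $F\in H^1(V)$ and $0<t\le1/2$,
\[
\int_V|F(y)-F(ty)|\,dy\le C_d\,\kappa_d(t)^{-1/2}\,\|\nabla F\|_{L^2(V)}.
\]
\end{lemma}

\begin{proof}
By density we may take $F$ smooth. Integrate the inequality
$|F(y)-F(ty)|\le\int_t^1|\nabla F(sy)|\,ds$ over $V$ and substitute $w=sy$.
As $w\in V$ and $|w|\le s$, the result is at most
\[
\int_V|\nabla F(w)|\int_{\max(t,|w|)}^1s^{-d}\,ds\,dw
\le\int_V|\nabla F(w)|\,\max(t,|w|)^{1-d}\,dw .
\]
Now use the Cauchy--Schwarz inequality and
\[
\int_{B(0,1)}\max(t,|w|)^{2-2d}\,dw
=|\mathbb S^{d-1}|\Bigl(\frac{t^{2-d}}d+\int_t^1s^{1-d}\,ds\Bigr)
\le \frac{C_d}{\kappa_d(t)}.\qedhere
\]
\end{proof}

The origin may lie anywhere in $V$, including on its boundary. This is the
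source of the uniformity in the next theorem.

\begin{theorem}[Small-hole eigenvalues]\label{thm:hole}
For all $x\in M$ and $0<\eps<\eps_0$,
\[
c\,\kappa_d(\eps)\le\lambda_{B_M(x,\eps)}\le C\,\kappa_d(\eps).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Cover $M$ by finitely many charts $\Psi:U\to V$, scaled
so that each $V$ has diameter $1$, and let $\Lambda$ be a common
bi-Lipschitz constant. Choose a chart containing $x$, translate it so that
$\Psi(x)=0$, and put $t=\eps/(2\Lambda)$. The segment from $0$ to a point of
$tV$ pulls back to a path of length at most $\eps/2$, so
$\Psi^{-1}(tV)\subset B_M(x,\eps)$.

Let $f\in H^1(M)$ vanish on this ball, and let $\bar f=\int_M f\,d\mu$.
Lemma \ref{lem:ray}, applied to $f\circ\Psi^{-1}$, gives
$\int_U|f|\,d\mu\le C\kappa_d(\eps)^{-1/2}\cE(f,f)^{1/2}$. Moreover
\[
\mu(U)\,|\bar f|\le\int_U|f|\,d\mu+\|f-\bar f\|_2,\qquad
\|f-\bar f\|_2^2\le\lambda_1(M)^{-1}\cE(f,f).
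\]
Hence
$\|f\|_2^2\le C\bigl(\kappa_d(\eps)^{-1}+\lambda_1(M)^{-1}\bigr)\cE(f,f)$,
and the first term dominates for small $\eps$.

\emph{Upper bound.} The function $f(y)=\bigl(1-G(|y-x|)/G(\eps)\bigr)_+$
vanishes on $B(x,\eps)\supset B_M(x,\eps)$, and
\[
\cE(f,f)\le\frac{C}{G(\eps)^2}\int_\eps^\infty s^{1-d}\phi(s)^2\,ds
\le\frac{C}{G(\eps)}\le C\kappa_d(\eps).
\]
For small $\eps$, \eqref{eq:G} gives $f\ge1/2$ outside $B(x,\eps^{1/4})$, so
$\|f\|_2^2\ge1/5$.
\end{proof}

\section{Upper bounds for detection and recovery}\label{sec:upper}

\begin{theorem}[Visiting a family of balls]\label{thm:visit}
Let $0<\eps<\eps_0$, $\delta\in(0,1)$ and $z,x_1,\dots,x_m\in M$. With
$\PP_z$-probability at least $1-\delta$, the trace $\Gamma_T$ meets every
$B_M(x_i,\eps)$, provided that
\[
T\ge s_0+C\kappa_d(\eps)^{-1}\log(a_{hk}m/\delta).
\]
\end{theorem}

\begin{proof}
The compact sets $A_i=\{y:d_M(x_i,y)\le\eps/2\}$ satisfy
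$\lambda_{A_i}\ge c\kappa_d(\eps)$ by Theorem \ref{thm:hole}. Apply Lemma
\ref{lem:hit}.
\end{proof}

The factor $a_{hk}$ can be absorbed into $C$ once $m/\delta\ge2$. A
certificate or witness family in the sense of \cite{G} is by definition a
family whose visitation forces recovery or detection. Lemma \ref{lem:hit}
and Theorem \ref{thm:visit} therefore give the feature-adaptive bounds
directly. For a net we obtain the following.

\begin{theorem}[Recovery in all degrees]\label{thm:upper}
Let $0<\eps<\eps_0$, $\delta\in(0,1)$, $z\in M$ and
\[
T\ge s_0+C\kappa_d(\eps)^{-1}\Bigl(\log N_\eps(M)+\log\frac1\delta\Bigr).
\]
With $\PP_z$-probability at least $1-\delta$, we have
$H_q(\Gamma_T^r)\cong H_q(M)$ for all $q$ and all $r$ with
$4\eps\le r\le\frac12\reach(M)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:visit} to a cover of $M$ by $N_\eps(M)\ge2$ balls. If
the trace meets them all, then $M\subset\Gamma_T^{2\eps}$, and Lemma
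\ref{lem:retract} applies.
\end{proof}

\section{Minimax lower bounds}\label{sec:lower}

\subsection{Hidden obstacles and indistinguishability}

Fix $1\le q\le d-1$. We use the model obstacle $O$ of \cite{G}. For $q=d-1$
it is $B(0,1/2)$. Otherwise it is the open $1/8$-neighbourhood of a round
$(d-q-1)$-sphere of radius $1/4$ centred at $0$. In both cases
$O\subset B(0,1/2)$, and $B(0,1)\setminus\overline O$ is smooth and
connected.

A \emph{host} is a compact connected Lipschitz domain $M$ of positive reach,
together with a ball $B(o,4)\subset M$ and a starting point
$z\in M\setminus B(o,4)$. Let $0<\eps<1/2$. Choose \emph{sites}
$x_1,\dots,x_m\in\overline B(o,1)$ at mutual distances at least $3\eps$, and
set
\[
A_i=\overline B(x_i,\eps),\qquad
M_\sigma=M\setminus\bigcup_{i:\,\sigma_i=1}(x_i+\eps O),\qquad
\sigma\in\{0,1\}^m.
\]
Each obstacle adds a separate smooth boundary component, so $M_\sigma$ is
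again a connected Lipschitz domain of positive reach. Each also adds one to
the reduced Betti number of the complement in degree $d-q-1$. By Alexander
duality,
\begin{equation}\label{eq:betti}
\dim H_q(M_\sigma)=\dim H_q(M)+\sigma_1+\dots+\sigma_m .
\end{equation}
Let $P_\sigma$ be the law of reflected Brownian motion in $M_\sigma$ started
at $z$. Write $\tau_i=\tau_{A_i}$, and define
\[
\cV_T=\{\max_i\tau_i\le T\},\qquad
\cR_T=\inf_{\widehat H}\max_\sigma
P_\sigma\bigl(\widehat H\not\cong H_q(M_\sigma)\bigr),
\]
where $\widehat H$ ranges over estimators based on $(X_t)_{t\le T}$.

In a bounded Lipschitz domain, $X$ solves the Skorokhod equation
$dX=dW+n(X)\,d\ell$, where $W$ is a Brownian motion, $n$ is the inward
normal, and $\ell$ increases only on the boundary \cite{BH}. Under uniform
exterior sphere and interior cone conditions, which hold in $M_\sigma$, the
solution on any interval $[0,T]$ is uniquely determined by its starting point
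and the path of $W$ \cite{S}. We need two consequences.
\begin{itemize}
\item[(a)] If $u$ is smooth on $\R^d$ and $\nabla u\cdot n=0$ on
$\partial M_\sigma$, then $u(X_t)-\frac12\int_0^t\Delta u(X_s)\,ds$ is a
martingale, by It\^o's formula.
\item[(b)] Let $\sigma^i$ be $\sigma$ with its $i$th bit flipped. The laws
of $(X_t)_{t\le T}$ under $P_\sigma$ and $P_{\sigma^i}$ agree on
$\{\tau_i>T\}$, because a solution that avoids $A_i$ solves the equation in
both domains.
\end{itemize}

\begin{lemma}[Flipping the first unvisited site]\label{lem:flip}
We have $\cR_T\ge\frac12\min_\sigma P_\sigma(\cV_T^c)$.
\end{lemma}

\begin{proof}
Let $E_i$ be the event that $i$ is the least index with $\tau_i>T$. These
events partition $\cV_T^c$. Given an estimator, put
$e(\sigma,i)=P_\sigma(E_i,\ \widehat H\not\cong H_q(M_\sigma))$. By
\eqref{eq:betti} no answer is correct for both $\sigma$ and $\sigma^i$, so
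(b) gives $e(\sigma,i)+e(\sigma^i,i)\ge P_\sigma(E_i)$. Sum over $i$ and
average over $\sigma$, noting that $\sigma\mapsto\sigma^i$ is a bijection.
\end{proof}

It remains to bound $P_\sigma(\cV_T)$ uniformly in $\sigma$. We do so in two
ways.

\subsection{The bottleneck: spectral access}

Write points as $(s,y)\in\R\times\R^{d-1}$. For $0<\eta\le1$, define the
dumbbell
\[
M^\eta=\{(s,y):|s|\le12,\ |y|\le w(s)\},\qquad w(s)=5-(5-\eta)\phi(|s|).
\]
Its two chambers, where $|s|\ge2$, do not depend on $\eta$, and its neck has
radius $\eta$ for $|s|\le1$. It is the image of the convex cylinder
$Q=\{|s|\le12,\ |y|\le1\}$ under the smooth diffeomorphism
$\Phi(s,y)=(s,w(s)y)$ of $\R^d$. Such maps preserve the Lipschitz property
and, for compact sets, positivity of the reach \cite[Theorem 4.19]{F}. Thus
$M^\eta$ is a host, with $z=(-7,0)$ and $o=(7,0)$ in opposite chambers.

\begin{proposition}[Crossing the neck]\label{prop:neck}
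For the host $M^\eta$, any sites and any $\sigma$,
\[
c\,\eta^{d-1}\le\lambda_1(M_\sigma)\le C\eta^{d-1},\qquad
P_\sigma(\cV_T)\le C\eta^{d-1}T .
\]
\end{proposition}

\begin{proof}
\emph{The gap.} Any $f\in H^1(B(0,1)\setminus\overline O)$ extends to
$B(0,1)$ with its Dirichlet integral multiplied by at most $C$: subtract the
mean, apply a Sobolev extension operator and the Poincar\'e inequality, and
add the mean back. This statement is scale invariant and the $A_i$ are
disjoint. So any $f\in H^1(M_\sigma)$ extends to $M^\eta$ with the same
bound. The derivative of $\Phi$ is bounded on $Q$ uniformly in $\eta$, and
its Jacobian lies in $[\eta^{d-1},5^{d-1}]$. The Poincar\'e inequality on $Q$
now gives
\[
\inf_{a\in\R}\int_{M_\sigma}(f-a)^2\le C\inf_{a\in\R}\int_Q(f\circ\Phi-a)^2
\le C\int_Q|\nabla f|^2\circ\Phi\le C\eta^{1-d}\int_{M_\sigma}|\nabla f|^2 .
\]
This is the lower bound. For the upper bound, test with $u(s,y)=\phi(2-s)$.
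It is $0$ for $s\le0$ and $1$ for $s\ge1$, and its derivatives on $M_\sigma$
are supported in the tube $N=\{0\le s\le1,\ |y|\le\eta\}$, of volume
$C\eta^{d-1}$.

\emph{The crossing.} Let $\tau$ be the hitting time of $\{s\ge1\}$, and put
$g(x)=\PP_x(\tau\le T)$ for the motion in $M_\sigma$. The gradient of $u$ is
tangent to the wall of $N$, so (a) gives, for $x\in B(z,1)$,
\[
g(x)\le\EE_x\,u(X_{\tau\wedge T})\le C\int_0^T\PP_x(X_t\in N)\,dt .
\]
Since Lebesgue measure is invariant, $\int_{B(z,1)}g\le CT|N|$. Started at
$z$, the process leaves $B(z,r)$, $r<1$, at a uniform point and before
$\tau$. By the strong Markov property, $g(z)$ is at most the average of $g$
over each such sphere, hence over $B(z,1)$. Finally
$P_\sigma(\cV_T)\le g(z)$.
\end{proof}

\subsection{Many features: inverse capacity and the logarithm}

\begin{lemma}[Matthews' argument at a finite horizon]\label{lem:matthews}
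Fix $\sigma$ and $b,\theta\ge0$. Suppose that for each $j$ there is a
continuous $u_j\ge0$ such that $u_j(X_t)-bt$ is a
$P_\sigma$-supermartingale, $u_j\ge1$ on $A_j$, and $u_j\le\theta$ on
$\{z\}\cup\bigcup_{i\ne j}A_i$. Then
\[
P_\sigma(\cV_T)\le\theta+\frac{bT}{1+\frac12+\dots+\frac1m}.
\]
\end{lemma}

\begin{proof}
For a permutation $\pi$ of $\{1,\dots,m\}$, put $t_0=0$ and
\[
t_k=T\wedge\max_{i\le k}\tau_{\pi(i)},\qquad
I_k=u_{\pi(k)}(X_{t_k})-u_{\pi(k)}(X_{t_{k-1}}).
\]
Optional stopping gives $\sum_k\EE I_k\le b\sum_k\EE(t_k-t_{k-1})\le bT$.

Let $F_k$ be the event that $\tau_{\pi(k)}>\tau_{\pi(i)}$ for all $i<k$. We
claim that
\[
I_k\ge\one_{F_k}\,(\one_{\cV_T}-\theta).
\]
Off $F_k$ we have $t_k=t_{k-1}$, so $I_k=0$. If $t_{k-1}=T$, then $I_k=0$ and
$F_k\cap\cV_T$ cannot occur. In the remaining case $F_k$ occurs and
$X_{t_{k-1}}$ is $z$ or lies in some $A_{\pi(i)}$ with $i<k$. The subtracted
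term in $I_k$ is then at most $\theta$. The first term is nonnegative, and on
$\cV_T$ it is at least $1$ because $t_k=\tau_{\pi(k)}$. This proves the
claim.

For a fixed path, $F_k$ holds for at most a fraction $1/k$ of all
permutations. The fraction is exactly $1/k$ on $\cV_T$, where the hitting
times of the disjoint closed balls are distinct. Averaging over $\pi$ yields
$\sum_k\frac1k\bigl(P_\sigma(\cV_T)-\theta\bigr)\le bT$.
\end{proof}

Call the sites \emph{separated} if their mutual distances are at least
$\eps^{1/4}$.

\begin{lemma}[Flat potentials]\label{lem:flat}
Let $\eps<\eps_0$ and let the sites be separated. For each $j$ there is a
smooth $u_j\ge0$ with compact support in $B(o,4)$, constant on every $A_i$,
such that
\[
\Delta u_j\le C\kappa_d(\eps),\qquad u_j\ge1\text{ on }A_j,\qquad
u_j\le\tfrac13\text{ on }A_i\quad(i\ne j).
\]
\end{lemma}

\begin{proof}
Put $\rho=\eps^{1/4}$ and $\beta=\eps^{d/3}$. Comparing volumes gives
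$m\le(3/\rho)^d$, so $m\beta\le3^d\eps^{d/12}\le1$ for small $\eps$. Define
\[
v(x)=G(|x-x_j|)+\beta\sum_{i=1}^mG(|x-x_i|).
\]
The weights add up to at most $2$, so $\Delta v\le2K$ by \eqref{eq:lap}.

\emph{Each site lies under a peak.} The balls $D_i=\overline B(x_i,3\eps)$
are disjoint, and the poles other than $x_i$ are at distance at least
$\rho/2$ from $D_i$. Their total contribution to $v$ therefore varies by at
most $12\eps(\rho/2)^{1-d}$ on $D_i$. The contribution of $x_i$ drops by at
least $\beta\eps(3\eps)^{1-d}$ between the radii $2\eps$ and $3\eps$. The
ratio of the first quantity to the second is $C\eps^{(5d-9)/12}$, which tends
to $0$. So for small $\eps$,
\[
a_i:=\min_{\overline B(x_i,2\eps)}v>\max_{\partial D_i}v .
\]
Clearly $a_j\ge G(2\eps)$. For $i\ne j$ and small $\eps$, evaluating $v$ at
distance $2\eps$ from $x_i$ and using \eqref{eq:G} gives
\[
a_i\le(1+m\beta)\,G(\rho/2)+\beta\,G(2\eps)\le\tfrac13G(2\eps).
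\]

\emph{Cutting off the peaks.} Let $\tilde v=\min(v,a_i)$ on each $D_i$, and
$\tilde v=v$ elsewhere. Then $\tilde v=a_i$ on $\overline B(x_i,2\eps)$, and
$\tilde v=v$ near $\partial D_i$. Inside $D_i$, the function
$\tilde v-K|x|^2/d$ is a minimum of two superharmonic functions, hence
superharmonic. Thus $\Delta\tilde v\le2K$ on all of $\R^d$ as a distribution.
Let $u_j$ be the convolution of $\tilde v/G(2\eps)$ with a smooth probability
density supported in $B(0,\eps)$. It equals $a_i/G(2\eps)$ on $A_i$, vanishes
outside $B(o,3+\eps)$, and satisfies
$\Delta u_j\le2K/G(2\eps)\le C\kappa_d(\eps)$.
\end{proof}

\begin{proposition}[Visiting all the sites]\label{prop:many}
For any host, $\eps<\eps_0$, any $m\ge1$ separated sites and any $\sigma$,
\[
P_\sigma(\cV_T)\le\frac13+\frac{C\kappa_d(\eps)\,T}{1+\log m}.
\]
\end{proposition}

\begin{proof}
The gradient of each $u_j$ in Lemma \ref{lem:flat} vanishes on
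$\partial M_\sigma$, and $u_j(z)=0$. By (a), Lemma \ref{lem:matthews} applies
with $\theta=1/3$ and $b=C\kappa_d(\eps)$.
\end{proof}

\subsection{The combined bound}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are $c,\eps_0>0$, depending only on $d$, with the following property.
Let $1\le q\le d-1$, $0<\eta\le1$ and $0<\eps<\eps_0$, and take any $m\ge1$
separated sites in the host $M^\eta$. Then
\[
\cR_T\ge\frac14\qquad\text{whenever}\qquad
T\le c\bigl(\lambda_1(M^\eta)^{-1}+\kappa_d(\eps)^{-1}(1+\log m)\bigr).
\]
The gap $\lambda_1(M^\eta)$ may be replaced by that of any $M_\sigma$.
Without the spectral term, the statement holds in every host.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:neck}, all the gaps in question are comparable to
$\eta^{d-1}$. So either $\eta^{d-1}T\le Cc$ or
$\kappa_d(\eps)T\le2c(1+\log m)$. For small $c$, Proposition \ref{prop:neck}
in the first case and Proposition \ref{prop:many} in the second give
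$P_\sigma(\cV_T)\le1/2$ for every $\sigma$. The second case does not depend
on the host. Apply Lemma \ref{lem:flip}.
\end{proof}

\begin{corollary}[Up to the covering number]\label{cor:cover}
After decreasing $c$ and $\eps_0$, for every $1\le m\le c\eps^{-d}$ there are
$m$ sites for which the conclusions of Theorem \ref{thm:lower} hold.
\end{corollary}

\begin{proof}
The grid $(o+3\eps\mathbb Z^d)\cap\overline B(o,1)$ has $\asymp\eps^{-d}$
points and contains a separated set of $m_0\asymp\eps^{-d/4}$ points. List
these first, and take the first $m$ grid points as sites. If $m\le m_0$, the
theorem applies. Otherwise restrict to $\sigma_i=0$ for $i>m_0$. This can
only decrease $\cR_T$, and $\log m\le C\log m_0$.
\end{proof}

Taking $m=1$ gives the separate obstructions $\lambda_1^{-1}$ and
$\kappa_d(\eps)^{-1}$. Taking $m\asymp N_\eps(M)^\alpha$, for any fixed
$0<\alpha\le1$, gives $\kappa_d(\eps)^{-1}\log N_\eps(M)$, the order in
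Theorem \ref{thm:upper}. This proves \eqref{eq:rate} in the sense in which it
is asserted in \cite{G}. As there, the constants of the upper bound depend on
the domain, and the two access terms match when
$s_0\asymp\lambda_1(M)^{-1}$.

\end{document}
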